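# Survivable Multicommodity Flow on Self-Healing Rings: A Tight Logarithmic Bound for Single Link Failures in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Connections can share a preassigned backup channel only if their primary paths are disjoint. A designer must therefore choose the routes and also partition them into compatible sets. We bound the resulting loss for undirected networks with $n$ nodes under single link failures. If a demand can be routed after every such failure, with complete freedom to reroute, then an $\Omega(1/\log n)$ fraction of it can be carried within the same capacities by a fractional packing of self-healing rings. A ring is a closed trail, so it may revisit nodes, and every connection stays on one ring from end to end. The bound is tight, even in planar networks, for rings and for the larger class of designs that use the same partition on all links.**

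**The construction runs in expected polynomial time. It gives $O(\log n)$-approximations for the fractional survivable maximum flow, concurrent flow and budgeted concurrent flow problems, with all paths and all partitions allowed. When channels have linear costs and unlimited supply, it also gives an $O(\log n)$-approximation for the integral design of link-disjoint protection by pre-cross-connected trails that may revisit nodes.**

Keywords: Multicommodity Flow, Shared Path Protection, Self-Healing Rings, Pre-Cross-Connected Trails, Approximation Algorithms.

## I. Introduction

Under shared path protection, each connection has a primary path and a disjoint secondary path. Connections whose primary paths cannot fail together may use the same secondary channel. Todimala and Ramamurthy [1] formulate three flow problems in this setting: *survivable maximum multicommodity flow (SMMF)*, *survivable maximum concurrent flow (SMCF)* and its budgeted version *(MC-SMCF)*. Their formulation fixes a list of candidate path pairs. It also fixes, on each link, a partition of the pairs into classes with disjoint primary paths. Their factor of about two is measured against the best flow for that list and those partitions. They assert that the problems over all paths are hard to approximate, and they leave the partitions to heuristics.

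These two choices can decide the outcome. For example, $r$ primary paths can meet pairwise although no link lies on more than two of them. If their secondary paths use a common link, that link needs $r$ channels, of which at most two are ever active. It is therefore natural to ask how much of the survivable throughput of a network is attainable with preassigned channels, and whether good routes and partitions can be found efficiently.

We study this question by comparing two extremes. In *unrestricted rerouting*, all traffic may be routed afresh after each failure, so no routing-based protection scheme carries more. In a *self-healing ring*, connections occupy disjoint arcs of a closed trail, and each is protected by the rest of the trail. The secondary channels of a ring can be cross-connected in advance, and only the two terminals of a failed connection have to switch.

There is a long line of work on combining the speed of rings with the efficiency of mesh restoration. The authors in [2] introduce p-cycles for link protection. The authors in [3] introduce pre-cross-connected trails (PXTs), which also support end-to-end protection. They evaluate them experimentally and describe analytical guarantees as out of reach. The authors in [4] introduce failure-independent path-protecting p-cycles, which protect sets of disjoint routes. The authors in [5] arrange given lightpaths into rings, with switching cost rather than link capacity as the objective.

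Without pre-cross-connection, the authors in [6] obtain constant-factor approximations when a single failed link is bypassed locally. For end-to-end protection, the authors in [7] use column generation with an NP-hard pricing problem and compare their results experimentally with unrestricted rerouting. The authors in [8] give exact algorithms for some variants with a fixed number of connections. We know of no earlier polylogarithmic guarantee, relative to unrestricted rerouting, for end-to-end protection with preassigned channels.

We prove the following for undirected networks with $n$ nodes under single link failures. Routes have no length limits and rings may revisit nodes.

1. With linear link costs and no capacity limits, integer demands can be carried by an integral set of rings at $O(\log n)$ times the cost of unrestricted rerouting (Theorem 1).
2. With given capacities, a fractional packing of rings carries an $\Omega(1/\log n)$ fraction of every demand that unrestricted rerouting can carry (Theorem 2).
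3. Both bounds are tight, even for planar networks and arbitrary groups of disjoint primary paths (Theorem 3).

The upper bounds are algorithmic. They give $O(\log n)$-approximations for the undirected fractional versions of the three problems of [1], over all paths and partitions, and for the corresponding version of integral PXT design. The lower bound does not apply when the partition may change from link to link.

The main tool is a random decomposition of the network based on the marginal cost of a *second* disjoint path. This cost can jump across a link of negligible length, but its total variation around a cycle is at most five times the length of the cycle. In each cell of the decomposition, the connections that need sharing line up along a single path, where partitioning is easy.

Section II defines the models and Section III develops the tools. Section IV treats minimum cost design and Section V the capacitated problems. Section VI proves the lower bound. Section VII discusses integrality and PXTs, and Section VIII concludes.

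## II. Survivable Flows and Rings

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and $m$ links. Parallel links are allowed. Commodity $i$, for $1\le i\le k$, has distinct terminals $s_i,t_i$ and demand $d_i\ge 0$. All data are rational. *Disjoint* means link-disjoint, and paths and cycles are simple. A *trail* may repeat nodes but not links. We write $\delta(S)$ for the set of links with exactly one end in $S$, and we put $\eta=1+\ln n$.

### A. Restorable Demands

The demand vector $d$ is *restorable* in the capacities $c$ if, for every link $f$, it can be routed as a fractional multicommodity flow in $G-f$ within $c$. This condition is a linear system of polynomial size in $d$, $c$ and the flow variables.

### B. Partitions, Groups and Rings

A *partitioned design* is a finite list of weighted path pairs, with repetitions allowed. Each pair consists of a primary path and a disjoint secondary path for one commodity. On each link, the pairs whose secondary paths use the link are partitioned into classes with pairwise disjoint primary paths. The *load* of the link is its primary flow plus the sum, over its classes, of the largest weight in the class. This is the model of [1], with the list and the partitions left to the designer. A failure activates at most one member of each class, so the demand carried by such a design is restorable in its loads.

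A *group* is a set of path pairs with pairwise disjoint primary paths. A group of weight $w$ carries $w$ units on each pair. It reserves $w$ on each primary path and $w$ on the union of the secondary paths. A *group design* is a collection of weighted groups. It is thus a partitioned design in which one partition serves all links.

A *ring* is a closed trail together with disjoint subtrails, called *working arcs*, each joining the terminals of a commodity. A ring of weight $w$ carries $w$ units on each working arc and places load $2w$ on each of its links. A *ring design* is a collection of weighted rings.

Shortening each working arc and its complementary arc to paths turns a ring into a group. Hence a ring design yields a group design, and so a partitioned design, with no larger loads.

## III. Approximation Technique

In this section and the next, the links have positive lengths $l$, the vector $d$ is restorable in $c$, and $Z=\sum_e l(e)c(e)$. No positive demand crosses a bridge. We may therefore delete the bridges and assume that $G$ is 2-edge-connected.

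Scale the lengths to integers and add $2^{-j}$ to the $j$th link. The addition changes each length by a factor less than two and makes shortest paths unique. Two shortest paths that meet now intersect in a common subpath. Let $p_i$ be the shortest $s_i$–$t_i$ path and put $x(e)=\sum_{i:e\in p_i}d_i$. Since $d$ is routable in $c$,

$$\sum_i d_i\,l(p_i)=\sum_e l(e)x(e)\le Z. \tag{1}$$

A family of subpaths of a path is *irredundant* if each member has a link that lies in no other member. An inclusion-minimal cover of any set of links is irredundant. If such a family is numbered from left to right, members whose indices differ by at least two are disjoint. In particular, each link lies in at most two members.

### A. Covering the Flow by Cycles

Seymour's theorem [9] states that a vector $u\ge0$ is a nonnegative combination of incidence vectors of cycles if and only if $u(f)\le u(\delta(S)-f)$ for all $S$ and all $f\in\delta(S)$. A combination of at most $m$ cycles can be found in polynomial time [10].

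**Lemma 1:** One can compute weights $y_C\ge0$ on at most $m$ cycles such that $\sum_{C\ni e}y_C\ge x(e)$ for every $e$, and $\sum_Cy_C\,l(C)\le2Z$.

*Proof:* Consider the constraints

$$x\le u\le c+x,\qquad x(f)\le u(\delta(S)-f)\quad\text{for all }S\text{ and }f\in\delta(S). \tag{2}$$

The vector $c+x$ satisfies them. Indeed, the paths $p_i$ that cross $\delta(S)$ only at $f$ have total demand at most $c(\delta(S)-f)$, by restorability. The other paths through $f$ have total demand at most $x(\delta(S)-f)$.

Let $u$ minimize $\sum_e u(e)$ subject to (2). This linear program is solvable in polynomial time, with minimum cut computations for separation. Suppose that $u(f)>\gamma:=u(\delta(S)-f)$ for some $f\in\delta(S)$. We claim that $u(f)$ can be lowered to $\gamma$.

We have $\gamma\ge x(f)$, so it suffices to check the constraint of a link $g\ne f$ in a cut $\delta(T)$ that contains $f$. If $g\in\delta(S)$, then $x(g)\le u(g)\le\gamma$. Otherwise the cut $\delta(S\triangle T)$ contains $g$ but not $f$, and

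$$x(g)\le u(\delta(S\triangle T)-g)\le u(\delta(T)-f-g)+\gamma .$$

This proves the claim and contradicts minimality. Seymour's theorem therefore applies to $u$, and (1) gives the bound on length. ■

### B. The Cost of a Second Path

For a nonempty set $A\subseteq V$, let $\rho_A(v)$ be the distance from $v$ to $A$. Let $\Lambda_A(v)$ be the least total length of two disjoint paths from $v$ to $A$. The two paths may end at the same node, and both are trivial if $v\in A$. Define

$$\mu_A(v)=\Lambda_A(v)-\rho_A(v).$$

Each path of an optimal pair has length at least $\rho_A(v)$, and hence at most $\mu_A(v)$.

The next proof uses reduced lengths and the tree-splitting idea behind the algorithm of Suurballe and Tarjan [11].

**Lemma 2:** For every nonempty $A$ and every cycle $C$,

$$\sum_{uw\in C}|\mu_A(u)-\mu_A(w)|\le5\,l(C).$$

*Proof:* Contract $A$ to a root $o$ and omit the subscripts. Replace each link $uw$ by two opposite arcs, with reduced lengths $l'(u,w)=l(uw)+\rho(w)-\rho(u)\ge0$. The two reduced lengths of a link sum to $2l(uw)$. Let $F$ be a shortest path tree directed toward $o$. Its arcs have reduced length zero.

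Put $\nu=\Lambda-2\rho$. Then $\nu(v)$ is the least value of $l'(J)$ over arc sets $J$ such that $F\cup J$ contains two arc-disjoint paths from $v$ to $o$. Arc-disjointness suffices because opposite arcs can be cancelled.

Fix $\tau>0$ and let $U$ be a component of the forest that $F$ induces on $\{v:\nu(v)>\tau\}$. We claim that every arc $(u,w)\notin F$ leaving $U$ satisfies

$$\tau<\nu(u)\le\tau+l'(u,w). \tag{3}$$

The tree path between $u$ and $w$ contains a node $z$ with $\nu(z)\le\tau$. Let $J$ be optimal for $z$. Suppose that $F\cup J\cup\{(u,w)\}$ does not contain two arc-disjoint paths from $u$ to $o$. By Menger's theorem, some set $S$ with $u\in S$ and $o\notin S$ is left by only one of its arcs. This arc belongs to $F$, so $w\in S$. Every node of $S$ leaves $S$ through this same tree arc, so $S$ is connected in the tree. Hence $z\in S$, contrary to the choice of $J$. This proves (3).

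An even number of links of $C$ leave $U$, and only one arc of $F$ leaves $U$. At least half of these links, directed out of $U$, therefore satisfy (3). A fixed arc satisfies (3) for a set of values $\tau$ of measure at most $l'(u,w)$. Summing over $U$ and integrating over $\tau$ gives

$$\sum_{uw\in C}|\nu(u)-\nu(w)|\le2\sum_{uw\in C}\bigl(l'(u,w)+l'(w,u)\bigr)=4\,l(C).$$

Finally, $\mu=\nu+\rho$ and $|\rho(u)-\rho(w)|\le l(uw)$. ■

### C. Cells and Spines

We adapt the random-order decompositions of [12] and [13]. Order the nodes uniformly at random as $v_1,\dots,v_n$. Put $A_j=\{v_1,\dots,v_j\}$, and write $\rho_j,\mu_j$ for the functions of this set. For a radius $R>0$, give each node two labels:

$$a_R(v)=\min\{j:\rho_j(v)\le R\},\qquad b_R(v)=\min\{j:\mu_j(v)\le R\}.$$

Both exist, and $a_R(v)\le b_R(v)$. A *cell* consists of all nodes with a given pair of labels $(a,b)$. Its *spine* is the shortest path in $G$ from $v_a$ to $v_b$. The spine need not stay inside the cell. Let $\mathrm{cut}_R(C)$ be the number of links of $C$ whose ends lie in different cells.

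A path $p$ is *critical* if it lies in one cell $(a,b)$ with $b>1$, and $\mu_{b-1}(v)\le R+l(p)$ for some node $v$ of $p$. It is *regular* if it lies in one cell, has length at most $R$, and is not critical.

**Lemma 3:** For every cycle $C$,

$$\mathbb E\int_0^\infty\mathrm{cut}_R(C)\,dR\le16\eta\,l(C).$$

For every path $p$, the set of radii at which $p$ is critical has expected measure at most $3\eta\,l(p)$.

*Proof:* Call $j$ *active* for $v$ if $j=1$ or $\mu_j(v)\ne\mu_{j-1}(v)$. Condition on the set $A_j$. The value $\mu_j(v)$ is unchanged by deleting any node of $A_j$ other than a fixed nearest node and the two ends of a fixed optimal pair. Since $v_j$ is uniform in $A_j$, the index $j$ is active with conditional probability at most $3/j$.

If $b_R(u)=j<b_R(w)$, then $j$ is active for $u$ and $\mu_j(u)\le R<\mu_j(w)$. Adding the symmetric case, the radii with $b_R(u)\ne b_R(w)$ have expected measure at most

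$$\sum_{j=1}^n\frac3j\,\mathbb E|\mu_j(u)-\mu_j(w)| .$$

By Lemma 2, the sum of these bounds over the links of $C$ is at most $15\eta\,l(C)$. The same argument for $a_R$, with $1/j$ in place of $3/j$, contributes at most $\eta\,l(C)$.

Now put $m_j=\min_{v\in p}\mu_j(v)$. If $p$ is critical with second label $b$, then $b$ is active for the first node of $p$, and $m_{b-1}-l(p)\le R<m_{b-1}$. Each active index thus contributes measure at most $l(p)$. The expected number of active indices is at most $3\eta$. ■

The *core* of a regular shortest path is its intersection with the spine of its cell. It is a subpath of the spine, possibly empty. The rest of the path can be protected cheaply.

**Lemma 4:** Let $p$ be a regular shortest path in a cell with spine $L$. One can compute a subgraph $J_p\supseteq L$ of length at most $8R$ such that every link of $p$ that is a bridge of $p\cup J_p$ lies in the core.

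*Proof:* Let $p$ have ends $s,t$ and labels $(a,b)$. Put into $J_p$ an optimal pair of paths from $s$ to $A_b$ and an optimal pair from $t$ to $A_b$. Each of these four paths has length at most $R$.

If $a=b$, all four paths end at $v_b$. No single link then separates $s$ from $t$, and $L$ is trivial, so we are done.

Let $a<b$, and call the nodes of $A_{b-1}$ *old*. The node $v_a$ is old and is within distance $R$ of $s$. The index $b$ is active for $s$, so $v_b$ is a nearest node of $A_b$ or an end of the optimal pair from $s$. It too is within distance $R$ of $s$. Hence $l(L)\le2R$.

For a path that starts on $p$, its *tail* is the part from its last node on $p$ onward. Let $T_0$ be the tail of a shortest path from $s$ to $A_{b-1}$, and let $z_0$ be its first node. Then $l(T_0)=\rho_{b-1}(z_0)\le R$. Add to $J_p$ the paths $T_0$ and $L$ and a shortest path from $s$ to $v_a$. The total length is at most $8R$.

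Consider any path of length at most $R$ from a node of $p$ to an old node. Let $T$ be its tail, starting at $z$. If $T$ and $T_0$ were disjoint, then $T_0$ and $p[z_0,z]\,T$ would be disjoint paths from $z_0$ to $A_{b-1}$. This would give $\mu_{b-1}(z_0)\le l(p)+R$, and $p$ would be critical. So $T$ meets $T_0$. It follows that $v_a$, and every old end of the four paths, is connected to $z_0$ in $J_p$ without using links of $p$.

Suppose that $f\in p$ is a bridge of $p\cup J_p$. It separates $s$ from $t$. Let $s'$ be the one of these two nodes on the side opposite to $z_0$. One of the two disjoint paths from $s'$ avoids $f$ and ends on the side of $s'$. Its end cannot be old, so it is $v_b$. The node $v_a$ is on the side of $z_0$. Hence $f$ separates $v_a$ from $v_b$, and so $f\in L$. ■

### D. From Bundles to Rings

A *bundle* is a subgraph $H$ together with pairwise disjoint paths in $H$, each joining the terminals of a commodity, such that no link of these paths is a bridge of $H$. Its length is $l(H)$.

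A bundle need not give a group directly, because deleting a whole path may separate its terminals. We first remove this obstacle by rerouting.

**Lemma 5:** Given a bundle with $h$ paths, one can choose at least $h/2$ of them and reroute them in $H$ so that the new paths are pairwise disjoint and each has a disjoint secondary path in $H$.

*Proof:* Delete the bridges and treat each component separately, so that $H$ is 2-edge-connected. Denote the paths by $q_1,\dots,q_h$ and fix a root node $r$. Let $I_i$ be the set of links in the components of $H-E(q_i)$ that do not contain $r$. Put $N_i=I_i\cup E(q_i)$. Every component meets $q_i$, so $N_i$ is connected.

For $j\ne i$, the path $q_j$ lies in a single component of $H-E(q_i)$. Write $j\prec i$ if $E(q_j)\subseteq I_i$. In that case the root component of $H-E(q_i)$, together with $q_i$, is connected and avoids $E(q_j)$. It therefore lies in the root component of $H-E(q_j)$, and $N_j\subseteq I_i$.

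If neither $j\prec i$ nor $i\prec j$, then $N_i$ avoids $E(q_j)$ and lies in the root component of $H-E(q_j)$. Hence $N_i\cap N_j=\emptyset$. These two facts show that $\prec$ is the descendant relation of a rooted forest.

Fix $i$. The *span* of a component $K$ of $H-E(q_i)$ is the subpath of $q_i$ between its first and last nodes in $K$. Since $H$ has no bridges, the spans cover $E(q_i)$. Take a minimal cover and number it from left to right. For each chosen span, take a *detour* between its ends inside its component.

A detour can be made to avoid $I_j$ for every child $j$ of $i$. If it meets $q_j$, replace the part between its first and last nodes on $q_j$ by a subpath of $q_j$. The ends of the detour lie in the root component of $H-E(q_j)$, so the remaining parts avoid $I_j$. The replacement stays in $K$ and adds no link of $N_{j'}$ for another child $j'$.

Follow $q_i$ and replace the odd-numbered spans by their detours. Separately, do the same for the even-numbered spans. The two resulting walks are disjoint, because every link of $q_i$ lies in a span and the detours lie in different components. At most one detour lies in the root component. Take the new primary path inside a walk that does not use this detour, and its secondary path inside the other walk.

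The new primary path lies in $N_i$ and avoids $I_j$ for every child $j$. Two new primary paths can therefore share a link only if their indices are parent and child. Keep the larger of the two classes given by the parity of depth in the forest. ■

**Lemma 6:** Given a bundle with $h$ paths, one can find in polynomial time disjoint rings in $H$ whose working arcs serve the terminal pairs of at least $h/64$ of these paths.

*Proof:* Let $q_1,\dots,q_g$, with $g\ge h/2$, be the paths from Lemma 5. Form a graph $B$ from $H$ by replacing the links of each $q_i$ with a star. The star has a new center $z_i$ and a spoke to every node of $q_i$. Call the spokes to the two ends of $q_i$ *terminal spokes*. The secondary path shows that these ends are connected in $B-z_i$. The two terminal spokes at $z_i$ therefore lie in one 2-connected block of $B$.

In each block that contains terminal spokes, start with a cycle through one of them. For each terminal spoke not yet included, add one open ear through it. Such an ear exists by Menger's theorem. Let $B'$ be the union of the resulting 2-connected subgraphs.

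The cycle space of $B'$ has dimension at most $2g$, and all degrees in $B'$ are at least two. Hence

$$\sum_i\bigl(\deg_{B'}z_i-2\bigr)\le2\bigl(|E(B')|-|V(B')|\bigr)\le4g .$$

Choose a uniformly random element $Y$ of the cycle space of $B'$ over $\mathrm{GF}(2)$. Call $i$ *good* if the spokes of $Y$ at $z_i$ are exactly the two terminal spokes. This pattern occurs on some cycle of $B'$. The patterns at $z_i$ form a linear space of dimension at most $\deg_{B'}z_i-1$, and all are equally likely. By convexity, the expected number of good indices is at least

$$\sum_i2^{1-\deg_{B'}z_i}\ge g/32 .$$

A set $Y$ that attains this bound is found by conditional expectations, with the probabilities computed by Gaussian elimination.

For each $i$, pair the ends of the spokes of $Y$ at $z_i$ consecutively along $q_i$. Replace these spokes by the corresponding subpaths of $q_i$. The result is a subgraph of $H$ with even degrees that contains every good $q_i$ in full. Regard each good $q_i$ as a single link, decompose into cycles, and expand these links again. This gives the required closed trails, with the good paths as working arcs. ■

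## IV. Minimum Cost Ring Design

In this section the demands are integers. The algorithm processes increasing radii. At radius $R$ it spends $O(R)$ on each remaining connection, in addition to the cost of shared cycles, and it postpones some connections to the next radius.

### A. The Algorithm

Fix the weights $y_C$ of Lemma 1, the order of the nodes, and a radius $R$. A path $p_i$ is *cheap* if its terminals are joined by two disjoint paths of total length at most $11R$. It is *hard* if it is regular and not cheap. The core of a hard path contains a link. Otherwise Lemma 4 would give two disjoint paths of total length at most $9R$.

A cycle is *tiny* if $l(C)\le R/n$, *long* if $l(C)>nR$, and *medium* otherwise. Consider a cell with spine $L$. The *hull* of $C$ in this cell is the smallest subpath of $L$ that contains all links of $C\cap L$ having both ends in the cell. A nonempty hull has its ends on $C$, so none of its links is a bridge of $C\cup L$.

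The procedure in Fig. 1 receives an integer residual demand $d'\le d$. Choose a positive integer $N$ such that all $Ny_C$ are integers. The procedure works with $Nd'_i$ copies of $p_i$ and $Ny_C$ copies of $C$, and gives each bundle weight $1/N$.

> **Bundling Procedure**
>
> 1. Turn each cheap path into a bundle that consists of a shortest disjoint pair for its terminals, with one of the two as its only path. Of the other paths, postpone those that are not hard.
> 2. Process each copy of a cycle $C$ that is long or meets more than one cell, as follows.
>    - In each cell, choose a minimal set of remaining paths whose cores cover all links of the hull of $C$ that lie in a remaining core. Remove these paths and this copy of $C$.
>    - If $C$ is long, postpone all the chosen paths.
>    - Otherwise postpone those whose cores are not contained in the hull. The others, together with $C$, form one *batch*.
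> 3. Double the remaining cycle copies. In each cell, while paths remain, let $U$ be the set of links in their cores. Choose a minimal cover of $U$ by cores and a minimal cover of $U$ by hulls of remaining cycle copies. Remove the chosen paths and cycle copies as one batch.
> 4. In each batch, number the paths of each cell from left to right along its spine. Split the paths of the batch into four classes by their numbers modulo four. Each nonempty class forms a bundle. Its graph is the union of all cycles of the batch and the graphs $p\cup J_p$ of its paths.

Fig. 1. *Forming bundles at radius $R$.*

Two quantities measure the performance of the procedure. Both are defined from the original demand:

$$M_R=\sum_{C\text{ medium}}y_C\,l(C),$$

$$W_R=3\sum_Cy_C\,\mathrm{cut}_R(C)+\sum_{i:\ l(p_i)>R\text{ or }p_i\text{ critical}}d_i+n\sum_{C\text{ long}}y_C .$$

The complete algorithm is given in Fig. 2.

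> **Ring Algorithm**
>
> Compute $y$, draw the order of the nodes, and set $d'=d$. For $j=0,1,\dots,\lceil\log_2l(E)\rceil$ do the following.
>
> 1. Choose $R_j\in[2^j,2^{j+1})$ to minimize $W_{R_j}$. Run the Bundling Procedure and merge identical bundles.
> 2. Independently for each bundle of weight $w$, select $\lfloor20w\rfloor$ or $\lceil20w\rceil$ copies, with expectation $20w$. Discard surplus paths so that commodity $i$ occurs at most $d'_i$ times.
> 3. Apply Lemma 6 to each selected copy up to 134 times, each time to the paths not yet served. Output the rings with weight one, and subtract the served connections from $d'$.

Fig. 2. *The Ring Algorithm. The constants have not been optimized.*

### B. The Analysis

**Lemma 7:** Let $q_1,\dots,q_h$ be hard paths in one cell whose cores form an irredundant family, numbered from left to right. Then $q_i$ and $q_j$ are disjoint whenever $j\ge i+4$.

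*Proof:* Put $q=q_{i+2}$. Its core lies between the cores of $q_i$ and $q_j$ and is disjoint from both. Suppose that $q_i$ and $q_j$ meet. Their union then connects the two sides of the core of $q$ along the spine, without using a link of that core. By Lemma 4, no link of $q$ is a bridge of $q\cup J_q\cup q_i\cup q_j$. This graph has length at most $11R$, so $q$ is cheap, a contradiction. ■

**Lemma 8:** Let $D=\sum_id'_i$. The Bundling Procedure is well defined and postpones demand at most $W_R$. It places all the other demand in bundles of total weighted length at most $8M_R+13RD$.

*Proof:* We first show that Step 3 can be carried out. Let $f$ be a link of a core. By Lemma 1, the number of cores through $f$ is initially at most the number of cycle copies through $f$. Each of these copies has $f$ in its hull. When Step 2 processes such a copy, it removes at least one core through $f$, if any remain.

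After the doubling, the number of hulls through $f$ is therefore at least twice the number of cores through $f$. For $f\in U$, an iteration of Step 3 removes at least one of these cores and at most two of these hulls. The inequality persists, so the cover by hulls always exists.

Next we check that Step 4 produces bundles. Paths in different cells are disjoint. Paths of the same cell and class are disjoint by Lemma 7. A link outside the core of its path is not a bridge, by Lemma 4. A core link lies in the hull of a cycle $C$ of the batch. It is not a bridge, because the bundle contains both $C$ and the spine.

We now count the postponed demand. Paths that meet several cells have total demand at most $\sum_Cy_C\,\mathrm{cut}_R(C)$, by Lemma 1. The other paths postponed in Step 1 are counted in the second term of $W_R$.

In Step 2, each chosen core has a link in the hull that lies in no other chosen core. Hence at most one chosen core extends beyond each end of the hull. A cycle that meets several cells meets at most $\mathrm{cut}_R(C)$ of them. If it is not long, each copy therefore postpones at most $2\,\mathrm{cut}_R(C)$ paths. A copy of a long cycle postpones fewer than $n$ paths, because the core links of each cell form a forest on that cell. These contributions add up to at most $W_R$.

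Finally, consider a batch with $g\ge1$ paths. Its bundles have total length at most $9Rg$ plus four times the length of its cycles. The batch has at most $ng$ cycles, by minimality, so its tiny cycles contribute at most $4Rg$. Each original copy of a medium cycle is used in at most two batches, and long cycles are used in none. A cheap path costs at most $11R$. Summing gives the stated bound. ■

**Theorem 1:** Let $G$ be undirected with positive link costs $l$, and let the integer demand $d$ be restorable in $c$. In expected polynomial time one can find a ring design with integer weights that carries $d$ and whose loads have total cost

$$O(\log n)\sum_el(e)c(e).$$

No bound is placed on the load of an individual link.

*Proof:* By (1) and Lemmas 1 and 3,

$$\mathbb E\int_0^\infty W_R\,dR\le96\eta Z+(3\eta+1)Z+2Z\le102\eta Z. \tag{4}$$

The term $2Z$ arises because $C$ is long only for $R<l(C)/n$. The choice of $R_j$ gives $\sum_j2^jW_{R_j}\le\int_0^\infty W_R\,dR$. A cycle is medium for at most $2\log_2n+2$ indices $j$, so

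$$\sum_jM_{R_j}=O(\eta Z). \tag{5}$$

Condition on the order of the nodes. Let $D_j$ be the total residual demand at the start of iteration $j$. Consider a commodity with $d'_i\ge1$, and let $\sigma_i$ be the weight of the bundles that contain it. It occurs at most once in each bundle.

If $\sigma_i<d'_i/2$, then $d'_i$ is at most twice its postponed demand. Otherwise $\sigma_i\ge1/2$, and the number of selected copies that contain the commodity has mean $20\sigma_i$ and variance at most $20\sigma_i$. By Chebyshev's inequality, this number is less than $d'_i\le2\sigma_i$ with probability at most

$$\frac{20\sigma_i}{(18\sigma_i)^2}<\frac18 .$$

Step 3 leaves unserved at most a fraction $(63/64)^{134}<1/8$ of the paths given to it. By Lemma 8,

$$\mathbb E D_{j+1}\le2W_{R_j}+\tfrac14\,\mathbb E D_j .$$

Multiplying by $2^{j+1}$ and summing gives

$$\sum_j2^j\,\mathbb E D_j\le2D_0+8\sum_j2^jW_{R_j}. \tag{6}$$

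All lengths are at least one, so $D_0\le Z$ by (1). In the last iteration every path is cheap. Each remaining commodity then has its own bundle of integer weight $d'_i$, and all the demand is served.

The rings from one application of Lemma 6 have total length at most that of the bundle. By Lemma 8, the expected cost of iteration $j$ is $O(M_{R_j}+2^j\,\mathbb ED_j)$. Equations (4)–(6) bound the expected total cost by $O(\eta Z)$. Repeat the algorithm until the cost is at most twice this bound. The expected number of runs is at most two. The time for one run is bounded next. ■

### C. Running Time

The number of iterations is polynomial in the input length. The values $\mu_j(v)$ and the shortest disjoint pairs are found by minimum cost flow. The function $W_R$ is a step function with polynomially many computable breakpoints, so $R_j$ can be found exactly.

Copies are stored as multiplicities. A choice made in Step 2 or Step 3 of Fig. 1 remains valid until the copies of some chosen path or cycle run out, and we repeat it that many times at once. There are thus $O(k+m)$ distinct batches in each iteration. Discarding surplus paths splits the copies of a bundle into at most $k+1$ types, and identical copies are converted to rings together. One run therefore takes polynomial time, even with demands given in binary.

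## V. The SMMF, SMCF and MC-SMCF Problems

We now impose the capacity of every link. We use the multiplicative length updates of Garg and Könemann [14], with the Ring Algorithm in place of a shortest path computation.

### A. The Algorithm

Let $d\ne0$ be restorable in $c$, and delete the links of capacity zero. Theorem 1 applies to rational demands after scaling by a common denominator. For any positive lengths $l$, it gives a fractional ring design that carries $d$ and whose load vector $u$ satisfies $l\cdot u\le\alpha\,l\cdot c$, where $\alpha=O(\log n)$.

> **Packing Algorithm**
>
> Set $z=0$. While $\max_ez(e)/c(e)<2\log_2m+1$ do the following.
>
> 1. Set $l(e)=2^{\lfloor z(e)/c(e)\rfloor}/c(e)$, and compute a ring design for $d$ with load $u$ as above.
> 2. Set $\tau=\min_{e:u(e)>0}c(e)/u(e)$. Add $\tau$ times this design to the solution, and add $\tau u$ to $z$.
>
> Finally, divide all weights by $\max_ez(e)/c(e)$.

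Fig. 3. *Packing rings within given capacities.*

### B. The Analysis

**Theorem 2:** If $d$ is restorable in the capacities $c$ of an undirected network, then a fractional ring design carries $\Omega(1/\log n)\cdot d$ within $c$. Such a design can be found in expected polynomial time.

*Proof:* Put $\Phi=\sum_e2^{z(e)/c(e)}$. Since $2^t\le1+t$ for $0\le t\le1$, one iteration increases $\Phi$ by at most

$$2\tau\,l\cdot u\le2\tau\alpha\,l\cdot c\le2\tau\alpha\Phi .$$

Let $T$ be the sum of the values $\tau$. At termination $2m^2\le\Phi\le m\exp(2\alpha T)$, so $T\ge\ln(2m)/(2\alpha)$. The final divisor is at most $2\log_2(2m)$. The output respects $c$ and carries at least the fraction $(\ln2)/(4\alpha)$ of $d$.

Each iteration raises some ratio $z(e)/c(e)$ by one, so there are $O(m\log m)$ iterations. ■

The SMMF problem maximizes the total amount carried. The SMCF problem maximizes the common fraction of given demands that is carried. The MC-SMCF problem adds a budget on a nonnegative linear cost of the loads.

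**Corollary 1:** In undirected networks with single link failures, the fractional SMMF, SMCF and MC-SMCF problems over all partitioned designs have $O(\log n)$-approximation algorithms that run in expected polynomial time. Neither the capacities nor the budget are exceeded.

*Proof:* Maximize the objective over amounts $\hat d$ and reservations $\hat c\le c$ such that $\hat d$ is restorable in $\hat c$. If there is a budget, require that $\hat c$ meet it. This is a linear program of polynomial size. By Section II-B, its value is at least that of every feasible partitioned design. Apply Theorem 2 to an optimal pair $(\hat d,\hat c)$. ■

## VI. A Matching Lower Bound

**Theorem 3:** For every $h\ge1$ there is a planar network with $n=2^{h+1}$ nodes and a restorable demand $d$ such that every fractional group design within the capacities carries a total amount of at most $(3/h)\sum_id_i$. There are also positive link costs for which every group design that carries $d$ costs at least $h/9$ times the cost of these capacities.

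*Proof:* Take a complete binary tree with $N=2^h$ leaves. Join each leaf to one additional hub node by a link of capacity one. The tree link above a node with $2^j$ leaves in its subtree has capacity $2^{j+1}$.

For each internal node $v$, create a commodity between its two children $u,u'$. Its demand is the number of leaves in the subtree of $u$. Each of the $h$ levels has total demand $N/2$.

Route each commodity on its path $u\,v\,u'$. These paths are disjoint, so a failure affects at most one commodity. Reroute that commodity down to the leaves below $u$, through the hub, and up from the leaves below $u'$, with one unit per leaf. This respects the capacities, so $d$ is restorable.

Consider a nonempty group whose paths together use $g$ hub links, and mark the corresponding leaves. At most $g/2$ of its primary paths pass through the hub. Every other primary path has the form $u\,v\,u'$, and the nodes $v$ are distinct. The secondary path of such a pair avoids $uv$ and $u'v$. There is therefore a marked leaf in the subtree of each child of $v$. A binary tree with $g\ge1$ marked leaves has exactly $g-1$ nodes with this property. The group thus has at most $3g/2$ pairs.

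Consequently, a group design carries at most $3/2$ times its total load on the hub links. Within the capacities this is at most $3N/2$, whereas $\sum_id_i=hN/2$.

For the second claim, give the hub links cost one and the tree links cost $1/h$. The capacities cost $3N$. A group design that carries $d$ pays at least $hN/3$ for hub links. ■

Theorems 1–3 show that the worst-case loss of both rings and groups against unrestricted rerouting is $\Theta(\log n)$. This holds for cost, for total throughput and for concurrent throughput.

The example gives no lower bound for general partitioned designs. On each link, one can place in one class the unit secondary paths that use the same leaf below that link, or at its end if it is a hub link. These partitions carry all of $d$. Allowing the partition to vary between links can therefore gain a factor $\Omega(\log n)$, and by Theorem 2 it never gains more than $O(\log n)$.

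## VII. Integrality and Pre-Cross-Connected Trails

In the PXT design problem of [3], each unit connection receives a working path and a protection route. Connections may share a protection channel only if their working paths are disjoint. The protection channels must be joined in advance into trails, with each protection route following one of them.

We consider the offline, link-disjoint version with an unlimited supply of channels on each link. Protection routes may revisit nodes, a relaxation that is discussed in [3].

**Corollary 2:** With positive linear channel costs, this version of PXT design has an $O(\log n)$-approximation algorithm that runs in expected polynomial time and splits no unit connection.

*Proof:* The demand is restorable in the channel counts of any feasible plan. A minimum cost vector $c$ in which the demand is restorable therefore gives a lower bound, and it is found by linear programming. Apply Theorem 1 to this vector.

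For each unit of weight of each ring, join one protection channel on each of its links into a closed trail. Route each connection on a path inside its working arc, and protect it by the complementary arc. Connections that share a trail have disjoint working paths, so the plan is feasible. ■

The argument applies to any routing-based protection model that admits our rings as solutions. In particular, it applies to path-protecting p-cycles [4] against link failures, provided that the cycles may revisit nodes and that the working routes are chosen with them.

## VIII. Conclusions

In undirected networks with single link failures, confining every connection to one self-healing ring costs a factor $\Theta(\log n)$ in the worst case, compared with unrestricted rerouting. The upper bound is constructive. It supplies both the path pairs and the partitions that the formulation of [1] takes as input, and it gives integral designs when capacity is bought at linear cost.

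We have not determined whether partitions that vary between links always come within a constant factor of unrestricted rerouting. Theorem 3 uses widely different capacities, and rings may do better when all capacities are equal. That theorem compares two models and is not a hardness of approximation result. Node failures, directed networks and limits on route length are outside the scope of our proofs.

## References

[1] A. Todimala and B. Ramamurthy, "Approximation algorithms for survivable multicommodity flow problems with applications to network design," in Proc. IEEE INFOCOM, 2006.

[2] W. D. Grover and D. Stamatelakis, "Cycle-oriented distributed preconfiguration: Ring-like speed with mesh-like capacity for self-planning network restoration," in Proc. IEEE ICC, 1998.

[3] T. Y. Chow, F. Chudak and A. M. Ffrench, "Fast optical layer mesh protection using pre-cross-connected trails," *IEEE/ACM Transactions on Networking*, vol. 12, no. 3, 2004. arXiv:cs/0209006.

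[4] A. Kodian and W. D. Grover, "Failure-independent path-protecting p-cycles: Efficient and simple fully preconnected optical-path protection," *Journal of Lightwave Technology*, vol. 23, no. 10, 2005.

[5] T. Eilam, S. Moran and S. Zaks, "Lightpath arrangement in survivable rings to minimize the switching cost," *IEEE Journal on Selected Areas in Communications*, vol. 20, no. 1, 2002.

[6] C. Chekuri, A. Gupta, A. Kumar, J. Naor and D. Raz, "Building edge-failure resilient networks," *Algorithmica*, vol. 43, pp. 17–41, 2005.

[7] T. Stidsen, B. Petersen, S. Spoorendonk, M. Zachariasen and K. B. Rasmussen, "Optimal routing with failure-independent path protection," *Networks*, vol. 55, no. 2, 2010.

[8] M. Keslassy and A. Orda, "Establishing multiple survivable connections (extended version)," arXiv:1605.04434, 2016.

[9] P. D. Seymour, "Sums of circuits," in *Graph Theory and Related Topics*, Academic Press, pp. 341–355, 1979.

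[10] E. M. Arkin and C. H. Papadimitriou, "On the complexity of circulations," *Journal of Algorithms*, vol. 7, 1986.

[11] J. W. Suurballe and R. E. Tarjan, "A quick method for finding shortest pairs of disjoint paths," *Networks*, vol. 14, pp. 325–336, 1984.

[12] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM Journal on Computing*, vol. 34, no. 2, 2005.

[13] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, no. 3, 2004.

[14] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," in Proc. IEEE FOCS, pp. 300–309, 1998.
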